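# A Short Proof of the Complete Linear Description for Schaffers' Instances of the Single Source Fixed Charge Network Flow Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schaffers introduced a class of instances of the Single Source Fixed Charge Network Flow Design problem in which the root supplies all demands through two intermediate nodes. For these instances he proved that the multicommodity relaxation is tight for all non-negative costs, and he described the dominant of the convex hull of the solutions in the natural variables. We give a short, self-contained proof of both results. It replaces his analysis of the faces of the polyhedron by a rounding that uses one random number.

## 1 Introduction

### 1.1 The Network Flow Design problem

An instance $G$ of the Single Source Fixed Charge Network Flow Design (SSNFD) problem has a directed graph $(V,A)$, a root $r$ and a finite set $M$ of commodities. Commodity $m$ has a destination $s^m$ and a volume $d^m\ge 0$. The arcs of a set $C\subseteq A$ carry unit costs $c_a\ge0$, and the arcs of a set $F\subseteq A$ carry fixed charges $f_a\ge 0$.

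We call $Y\subseteq A$ a *network* if every destination can be reached from $r$ in $Y$. A *solution* $X$ is a network $Y$ together with a directed $r$–$s^m$ path $Z^m\subseteq Y$ for each commodity. Its characteristic vector $(x^X,y^X)\in\mathbb R^C\times\mathbb R^F$ records the load $x^X_a=\sum_{m:\,a\in Z^m}d^m$ of each arc of $C$ and the incidence vector $y^X$ of $Y\cap F$. Its cost is
$$c(X)=cx^X+fy^X .$$
We write $W_G$ for the least cost of a solution, with $\min\emptyset=+\infty$, and we put
$$P^I=\operatorname{conv}\{(x^X,y^X): X\text{ a solution}\}+\mathbb R_+^C\times\mathbb R_+^F .$$

For a vector $w$ and a set of arcs $B$, let $w(B)=\sum_{a\in B}w_a$. For a set of commodities $N$, let $d^N=\sum_{m\in N}d^m$.

### 1.2 The multicommodity linear formulation

Let $P_{xyz}$ be the set of non-negative vectors $(x,y,z)$ such that
$$z^m\in\mathbb R_+^A\text{ is a flow of value one from } r\text{ to } s^m\qquad(m\in M),\tag{1}$$
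$$x_a\ge\sum_{m\in M}d^mz^m_a\qquad(a\in C),\tag{2}$$
$$y_a\ge z^m_a\qquad(a\in F,\ m\in M).\tag{3}$$
Let $P_{xy}$ be its projection onto the natural variables $(x,y)$. The relaxation bound is
$$Z_G=\min\{cx+fy:(x,y)\in P_{xy}\}.$$

The projection $P_{xy}$ is studied in [RW90], where it is described by the *dicut* inequalities, which extend the inequalities of [VRW85]. In [Sch94a], the equality $P_{xy}=P^I$ and an explicit linear description are obtained for the instances of section 1.3. The motivation given there is that these instances belong to an elementary class to which [Sch94b] reduces the question of tightness on Series-Parallel graphs.

The proof in [Sch94a] is the only earlier one that we know. It examines an arbitrary face of the candidate polyhedron, uncrosses the tight constraints, and treats each type of ray and of solution by a separate case analysis. This takes twenty-one lemmas. None of them is used here.

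### 1.3 The class of instances

The letter $p$ stands for one of two nodes $u,v$, and $\bar p$ stands for the other. An instance of the class $\mathcal G$ is built as follows.

The commodities are the elements of two disjoint finite sets $M^u$ and $M^v$, with positive volumes, and two further commodities $(u,0)$ and $(v,0)$. Commodity $(p,0)$ has destination $p$ and volume zero. We put $M^*=M^u\cup M^v$. The nodes are $r,u,v$ and a separate destination $s^m$ for each $m\in M^*$. For each $p\in\{u,v\}$ there are the following arcs.

| Arcs | Costs | Variables |
|---|---|---|
| a finite set $A^p$ of parallel arcs from $r$ to $p$ | unit cost and fixed charge | $x_a,\ y_a$ |
| $(\bar p,p)$ | fixed charge | $y^{p,0}$ |
| $(\bar p,s^m)$ for $m\in M^p$ | fixed charge | $y^m$ |
| $(p,s^m)$ for $m\in M^p$ | none | none |

Thus $C=A^u\cup A^v$, and $F$ consists of the arcs in the first three rows. We call the arcs in the last row *free*. Any of the sets $A^p$, $M^p$ may be empty.

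We prove the two main statements of [Sch94a]. In the second one, $P'$ is the polyhedron defined by the explicit inequalities of section 2.1.

**Theorem 1 (Tightness)** *For every $G\in\mathcal G$, every $c\in\mathbb R_+^C$ and every $f\in\mathbb R_+^F$, we have $W_G=Z_G$.*

**Theorem 2 (Polyhedral Characterization)** *For every $G\in\mathcal G$, we have $P^I=P_{xy}=P'$.*

## 2 The set of constraints

From now on, $G$ is a fixed instance in $\mathcal G$. For $D\subseteq C$ and $N\subseteq M^*$ we write $D^p=D\cap A^p$ and $N^p=N\cap M^p$.

### 2.1 The inequalities

Let $P'$ be the set of non-negative vectors $(x,y)$ that satisfy, for all $p\in\{u,v\}$, $D\subseteq C$ and $N\subseteq M^*$,
$$y(A^p)+y^{p,0}\ge1,\qquad\qquad y(A^u)+y(A^v)\ge 1,\tag{4}$$
$$x(A^p\setminus D)+d^{N^p}y(D^p)+\sum_{m\in N^p}d^m(y^{p,0}+y^m)\ \ge\ d^{N^p},\tag{5}$$
$$\sum_{q\in\{u,v\}}\Big[x(A^q\setminus D)+(d^M-d^{N^{\bar q}})\,y(D^q)+\sum_{m\in N^q}d^m(y^{q,0}+y^m)\Big]\ \ge\ d^M.\tag{6}$$
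This is exactly the system of [Sch94a]. There the inequalities (4) are named $C^p$ and $C^{u,v}$, the inequalities (5) are named $C^{D^p,N^p}$, and the inequalities (6) are named $C^{D^u,N^v,D^v,N^u}$.

It is convenient to group the terms by commodity. Put
$$k^m(D)=y(D^p)+y^{p,0}+y^m\qquad(m\in M^p).$$
Then (5) and (6) read
$$x(A^p\setminus D)\ \ge\ \sum_{m\in N^p}d^m\big(1-k^m(D)\big),\tag{5'}$$
$$x(C\setminus D)\ \ge\ \sum_{m\in N}d^m\big(1-k^m(D)\big)+\sum_{m\in M^*\setminus N}d^m\big(1-y(D)\big).\tag{6'}$$
For the second identification, note that $y(D^p)$ occurs in (6') with total weight $d^{N^p}+d^{M^*\setminus N}=d^M-d^{N^{\bar p}}$.

### 2.2 Validity

**Lemma 1 (Valid constraints)** *We have $P^I\subseteq P_{xy}\subseteq P'$.*

*Proof of lemma 1*

The characteristic vector of a solution lies in $P_{xy}$: take for $z^m$ the incidence vector of $Z^m$. The set $P_{xy}$ is convex and is closed under increasing coordinates. Hence $P^I\subseteq P_{xy}$.

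Now let $(x,y,z)\in P_{xyz}$. By (1), the flow $z^m$ sends at least one unit into every node set that contains $s^m$ but not $r$. We use three kinds of sets.

- The arcs entering $V\setminus\{r\}$ are those of $C$.
- The arcs entering $\{p\}$ are those of $A^p$ and $(\bar p,p)$.
- For $m\in M^p$, the arcs entering $\{p,s^m\}$ are those of $A^p$, $(\bar p,p)$ and $(\bar p,s^m)$.

The first two sets, applied to commodity $(p,0)$, give (4) by (3). The first and the third, applied to a commodity $m\in M^p$, give by (3)
$$z^m(C\setminus D)\ge1-y(D),\qquad z^m(C\setminus D)\ge z^m(A^p\setminus D)\ge 1-k^m(D).$$
By (2), we have $x(B)\ge\sum_{m\in M}d^mz^m(B)$ for every $B\subseteq C$, and all the terms are non-negative. Taking $B=A^p\setminus D$ gives (5'), and taking $B=C\setminus D$ gives (6').

□

### 2.3 A combined inequality

For $m\in M^*$ and $D\subseteq C$, define the *deficit*
$$g^m(D)=\max\{0,\ 1-y(D),\ 1-k^m(D)\}.$$
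The rest of the proof uses (5) and (6) only through the next lemma.

**Lemma 2 (Deficits)** *For every $(x,y)\in P'$ and every $D\subseteq C$, we have*
$$\sum_{m\in M^*}d^mg^m(D)\le x(C\setminus D).$$

*Proof of lemma 2*

If $y(D)\le1$, then $g^m(D)=\max\{1-y(D),\,1-k^m(D)\}$. The claim is (6') for $N=\{m\in M^*:k^m(D)<y(D)\}$.

If $y(D)>1$, then $g^m(D)=\max\{0,\,1-k^m(D)\}$. The claim is the sum of the two inequalities (5'), for $p=u$ and $p=v$, with $N=\{m\in M^*:k^m(D)<1\}$.

□

## 3 Proof of Polyhedral Characterization

### 3.1 Methodology

Fix a point $(x,y)\in P'$ and non-negative costs $(c,f)$. We construct a random solution whose expected cost is at most $cx+fy$. Each arc of $F$ receives an interval of length $y_a$, and we open the arcs whose intervals contain one common random point.

This kind of argument is well established. Dependent randomized rounding is used in [BTV99] to prove the integrality of several classical polyhedra. In [TS98], intervals sorted by preference, in opposite directions for the two sides, give the integrality of the stable marriage polytope; our layout is of the same kind. The representation of variables by subsets of an interval is developed as a general method in [Zuc16], [GKRW20] and [BS21]. What we add is a layout suited to the class $\mathcal G$, and the observation that the deficits of lemma 2 bound the tail probabilities of the routing costs. No result of these papers is needed below.

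### 3.2 The random network

Draw $\theta$ uniformly from the open interval $(0,1)$, and put
$$\theta^u=\theta,\qquad\theta^v=1-\theta .$$
Both numbers are uniform on $(0,1)$. The set $Y$ of *open* arcs consists of the free arcs and, for each $p\in\{u,v\}$, of the arcs selected by the following rules.

1. Number the arcs of $A^p$ as $a_1,a_2,\dots$ by non-decreasing unit cost. Open $a_i$ if $\ \sum_{j<i}y_{a_j}<\theta^p\le\sum_{j\le i}y_{a_j}$.
2. Open $(\bar p,p)$ if $\ \theta^{\bar p}\le y^{p,0}$.
3. For $m\in M^p$, open $(\bar p,s^m)$ if $\ y^{p,0}<\theta^{\bar p}\le y^{p,0}+y^m$.

So the arcs of $A^u$ and the charged arcs leaving $u$ are laid out from the left end of the unit interval, and those of $v$ from the right end. An interval may extend beyond the unit interval, which does no harm.

For $t\ge0$, let
$$D_t=\{a\in C:c_a\le t\}.$$
The rules have three immediate consequences.

**(a)** Each arc $a\in F$ is open with probability at most $y_a$.

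**(b)** If $\theta^p\le y(D_t^p)$, then some arc of $D_t^p$ is open. Indeed, $D_t^p$ is an initial segment of the list in rule 1. Taking $t$ large, some arc of $A^p$ is open whenever $\theta^p\le y(A^p)$.

**(c)** If $m\in M^p$ and $\theta^{\bar p}\le y^{p,0}+y^m$, then $Y\setminus C$ contains a path from $\bar p$ to $s^m$. Indeed, either $(\bar p,s^m)$ is open, or $(\bar p,p)$ is open and can be followed by the free arc $(p,s^m)$.

**Lemma 3 (Feasibility)** *For every $\theta\in(0,1)$, the set $Y$ is a network.*

*Proof of lemma 3*

Since the free arcs are open, it suffices to reach each node $p\in\{u,v\}$ from $r$. If $\theta^p\le y(A^p)$, this follows from (b). Otherwise (4) gives
$$\theta^{\bar p}=1-\theta^p<1-y(A^p)\le\min\{y(A^{\bar p}),\ y^{p,0}\}.$$
Then an arc of $A^{\bar p}$ is open by (b), and $(\bar p,p)$ is open by rule 2.

□

### 3.3 The cost of the random solution

Route each commodity $m$ along a path $Z^m\subseteq Y$ of least unit cost, breaking ties by a fixed rule. Let
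$$\gamma^m=\sum_{a\in Z^m\cap C}c_a$$
be this unit cost, and let $X$ be the resulting solution. It is a step function of $\theta$, so all expectations below are finite weighted averages.

**Lemma 4 (Tail bound)** *For every $m\in M^*$ and every $t\ge0$, we have $\Pr[\gamma^m>t]\le g^m(D_t)$.*

*Proof of lemma 4*

Let $m\in M^p$, and put
$$\alpha=y(D_t^p),\qquad\beta=\min\{y(D_t^{\bar p}),\ y^{p,0}+y^m\}.$$
If $\theta^p\le\alpha$, then by (b) an arc of $D_t^p$ is open. Followed by the free arc $(p,s^m)$, it gives a path of unit cost at most $t$.

If $\theta^{\bar p}\le\beta$, then by (b) an arc of $D_t^{\bar p}$ is open. Followed by the path in (c), it again gives a path of unit cost at most $t$.

Hence $\gamma^m>t$ implies $\alpha<\theta^p<1-\beta$, an event of probability at most $\max\{0,\,1-\alpha-\beta\}$. Since $\alpha+\beta=\min\{y(D_t),\,k^m(D_t)\}$, this bound equals $g^m(D_t)$.

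□

**Lemma 5 (Rounding)** *For every $(x,y)\in P'$ and all non-negative $(c,f)$, there is a solution of cost at most $cx+fy$.*

*Proof of lemma 5*

By (a), the expected fixed charge of $X$ is at most $fy$. The commodities $(u,0)$ and $(v,0)$ have volume zero. By lemma 4 and then lemma 2, the expected variable cost of $X$ is therefore
$$
\begin{aligned}
\sum_{m\in M^*}d^m\,\mathbb E[\gamma^m]
&=\int_0^\infty\sum_{m\in M^*}d^m\Pr[\gamma^m>t]\,dt\\
&\le\int_0^\infty\sum_{m\in M^*}d^m g^m(D_t)\,dt\\
&\le\int_0^\infty x(C\setminus D_t)\,dt\ =\ \sum_{a\in C}c_ax_a .
\end{aligned}
$$
The last equality holds because an arc $a\in C$ lies outside $D_t$ exactly when $t<c_a$. Thus $\mathbb E[c(X)]\le cx+fy$, and some value of $\theta$ gives the required solution.

□

### 3.4 Proof of the theorems

*Proof of theorem 1*

By lemma 1, we have $P^I\subseteq P_{xy}$, so $Z_G\le W_G$. By lemmas 1 and 5, every $(x,y)\in P_{xy}$ satisfies $W_G\le cx+fy$, so $W_G\le Z_G$.

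□

*Proof of theorem 2*

By lemma 1, it remains to show that $P'\subseteq P^I$. Suppose that $(x,y)\in P'\setminus P^I$. By lemma 5 a solution exists, so $P^I$ is a non-empty polyhedron. We can therefore separate $(x,y)$ from it: there is a vector $(c,f)$ with
$$cx+fy<\inf\{c\tilde x+f\tilde y:(\tilde x,\tilde y)\in P^I\}.$$
The infimum is finite and $P^I$ is closed under increasing coordinates, so $(c,f)\ge0$. Every solution then costs more than $cx+fy$, which contradicts lemma 5.

□

## 4 Conclusions

For the instances in $\mathcal G$, one rounding proves both the tightness of the multicommodity relaxation and the completeness of the system (4)–(6). It also explains the inequalities. Those in (4) ensure that the rounded set of arcs is a network. Those in (5) and (6) ensure that, for every $t\ge 0$, the expected volume paying more than $t$ per unit is at most the volume that $x$ places on arcs of unit cost above $t$.

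The argument uses two features of these instances. Every path from the root pays a unit cost on its first arc only, and the two nodes $u,v$ can be matched with the two ends of an interval. We make no claim about general Series-Parallel instances, for which [Sch94a] asks for a linear description.
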